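# The Mixing Complexity of a Neuron with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the mixing complexity of a single threshold neuron can be when its weights are stored in few bits. We answer this for neurons whose set of weight vectors, or whose domain, is symmetric under sign changes and cyclic shifts. With $n$ inputs and $K\log n$ bits per weight, the maximum is $n^{1-\Theta(1/\log K)}$, up to constant factors. With $s$ bits in total, it is $s\cdot2^{-\Theta(\sqrt{\log s})}$. So a construction in the style of Behrend is optimal here, and Forster's dimension bound can be improved whenever each weight has $n^{o(1)}$ bits. Under sign changes and all permutations of the inputs, the maximum falls to $\Theta(\sqrt n\log n)$, even with unlimited precision.

## 1 Introduction

Mixing complexity was introduced by Moshkovitz and Tishby (2017) to study neural networks under space constraints. The quantity $MC(\mathcal H)$ measures how evenly the labels of a class $\mathcal H$ are spread over hypotheses and examples. When it is large, the class is hard to learn with little memory (Moshkovitz and Moshkovitz, 2017; Raz, 2017; Garg et al., 2018). Moshkovitz and Tishby propose that natural classes escape this hardness because they have symmetries. In support, they prove that $MC(\mathcal H)=O(\sqrt n)$ if the domain splits into $n$ parts on which all hypotheses are constant.

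In that work the memory bound restricts the learner. Here we let it restrict the network that defines the class:

*How large can the mixing complexity of a symmetric neuron be, if the neuron is stored in $s$ bits?*

A class with $n$ parts as above is a neuron on $n$ one-hot inputs. For an arbitrary neuron with $n$ inputs, the theorem of Forster (2002) gives $MC(\mathcal H)=O(n)$; see Linial et al. (2007) and Sherstov (2008). The value can exceed $\sqrt n$: tensor powers of a $4\times4$ Hadamard matrix reach $n^{0.63}$ (Alon et al., 2017). Forster's bound ignores precision. The margin bound (Linial and Shraibman, 2009) uses it, but gives only $O(nW^2)$ for integer entries bounded by $W$.

Our main result determines the effect of precision for neurons that are symmetric under sign changes and cyclic shifts. With $K\log n$ bits per weight and $K\ge16$, the largest mixing complexity lies between
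$$\tfrac1{884}\,n^{1-12/\log K}\qquad\text{and}\qquad 32\,n^{1-1/(8\log(K+1)+88)}.$$
Thus $n^{1-o(1)}$ is attainable exactly when each weight has $\omega(\log n)$ bits, and $\Omega(n)$ exactly when each weight has $n^{\Omega(1)}$ bits. The best division of $s$ bits between width and precision gives $s\cdot2^{-\Theta(\sqrt{\log s})}$.

We also vary the symmetry. With sign changes alone, the threshold at $\omega(\log n)$ bits persists, provided that both weights and inputs have bounded precision. With all permutations, the answer is $\Theta(\sqrt n\log n)$.

The upper bound is the main contribution. It shows that in a neuron close to Forster's bound, a little mutual information between weights and inputs is enough to halve a certain gap, and that this can be repeated. The precision limits the number of repetitions. The proof uses the duality between norm and entropy inequalities (Carlen and Cordero-Erausquin, 2009) and the standard gluing of couplings. The iteration is modeled on bounds for sums of dilates (Bukh, 2008), although there is no addition in our setting. Our quadratic weights come from Behrend (1946) and from the degeneration of matrix multiplication in Strassen (1987).

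### 1.1 Paper overview

Section 2 gives definitions and three standard tools. Section 3 expresses mixing complexity through the influences of the inputs. Section 4 proves the upper bounds, and Section 5 gives the constructions. Section 6 treats symmetry under all permutations. Section 7 lists what remains open.

## 2 Preliminaries

### 2.1 Neurons and Mixing Complexity

We write $\log$ for the logarithm in base 2. Entropy $H$ and mutual information $I$ use natural logarithms.

**Definition 1 (neuron class).** A *neuron class* on $n$ inputs consists of finite nonempty multisets $\mathcal H,\mathcal X\subset\mathbb R^n$. The weight vector $w\in\mathcal H$ labels the example $x\in\mathcal X$ by 1 if $\langle w,x\rangle>0$, and by 0 otherwise. We require every such $w$ and $x$ to have a common nonzero coordinate.

The hypotheses graph has one vertex for each element of $\mathcal H$ and of $\mathcal X$, counted with multiplicity. Let $M(w,x)=1$ if the label is 1, and $M(w,x)=-1$ otherwise. For independent uniform $w$ and $x$, the definition of Moshkovitz and Tishby becomes
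$$\frac2{MC(\mathcal H)}=\max_{\emptyset\ne T\subseteq\mathcal H,\ \emptyset\ne S\subseteq\mathcal X}\frac{|\mathbb E[M(w,x)1_T(w)1_S(x)]|}{\sqrt{\Pr[T]\Pr[S]}}.$$

Let $A$ be a real kernel on a product of two finite probability spaces. We write $\|A\|$ for the maximum of $\mathbb E[Afg]$ over $\mathbb Ef^2,\mathbb Eg^2\le1$, and $\|A\|_{\infty\to1}$ for the maximum over $|f|,|g|\le1$. Then
$$\frac2{\|M\|}\le MC(\mathcal H)\le\frac4{\|M\|_{\infty\to1}}.\tag{1}$$
The first inequality is immediate. For the second, take $f,g$ with values $\pm1$, split each into two indicators, and use $\sqrt p+\sqrt{1-p}\le\sqrt2$.

### 2.2 Symmetry and Precision

**Definition 2 (symmetry).** Let $G$ be a group of permutations of the coordinates. A neuron class is *$G$-symmetric* if at least one of $\mathcal H,\mathcal X$ is invariant both under $G$ and under changing the sign of any coordinate. We say *sign-symmetric* when $G$ is trivial, and *shift-symmetric* when $G$ consists of the cyclic shifts.

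The other multiset is arbitrary. In particular, the definition allows any collection of weight vectors over a symmetric domain.

**Definition 3 (range).** A multiset of vectors has *range $W$* if all its nonzero entries have absolute value in $[1,W]$.

Integers with $K\log n$ bits have range $n^K$.

### 2.3 Three Inequalities

* **Grothendieck's factorization theorem** (see Pisier, 2012). For every kernel $A$ there are functions $p,q\ge0$ of mean 1 such that, for all $f,g$,
$$|\mathbb E[Afg]|\le2\|A\|_{\infty\to1}(\mathbb E\,pf^2)^{1/2}(\mathbb E\,qg^2)^{1/2}.$$
* **Khintchine's inequality.** For independent uniform signs $\epsilon_i$, we have $\mathbb E|\sum_i\epsilon_ic_i|\ge\|c\|_2/\sqrt3$.
* **Schur's test.** If $A\ge0$ is symmetric, $\phi>0$, and $\mathbb E_b[A(a,b)\phi(b)]\le\lambda\phi(a)$ for all $a$, then $\|A\|\le\lambda$.

## 3 Mixing Complexity and the Influence of an Input

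In this section we remove the signs from the problem. Let $a,b$ be nonnegative vectors with a common nonzero coordinate. They will be the magnitudes of a weight vector and of an example. Put $c_i=a_ib_i$ and $Y=\sum_i\epsilon_ic_i$, and define
$$R_i(a,b)=\mathbb E_\epsilon[\epsilon_i\operatorname{sgn}Y],\qquad Z(a,b)=\mathbb E_\epsilon|Y|=\sum_ic_iR_i,$$
where $\operatorname{sgn}0=0$. The number $R_i$ is the influence, or Chow parameter, of input $i$.

Since $\operatorname{sgn}$ is monotone, $R_i\ge0$, and $c_i\ge c_j$ implies $R_i\ge R_j$. The inequalities of Bessel, Jensen and Khintchine give
$$\sum_iR_i^2\le1,\qquad\max_ic_i\le Z,\qquad\|c\|_2/\sqrt3\le Z\le\|c\|_2.$$
Together with $Z=\sum_ic_iR_i$ and Cauchy–Schwarz, these imply
$$1\le\sum_iR_i\le\sqrt n,\qquad\sum_iR_i^2\ge\tfrac13.\tag{2}$$

**Claim 4.** For every $G$-symmetric neuron class there are $G$-invariant distributions $\mu,\nu$ such that, with respect to $\mu\times\nu$,
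$$\|R_i\|\le32/MC(\mathcal H)\quad\text{for all }i.$$
They are supported on $G$-images of the magnitude vectors of $\mathcal H$ and $\mathcal X$, respectively.

*Proof.* The roles of weights and examples are interchangeable, so assume that $\mathcal H$ is invariant. Replace $\mathcal X$ by the multiset union of its images under $G$ and the sign changes. Each image gives the original matrix up to a permutation of rows. By (1), the new matrix therefore has $\|M\|_{\infty\to1}\le4/MC$, where $MC$ is the original mixing complexity.

We can now write $w_i=\xi_ia_i$ and $x_i=\zeta_ib_i$. Here $\xi,\zeta$ are independent uniform sign vectors, and $a,b$ have $G$-invariant laws. We have $M=\operatorname{sgn}\langle w,x\rangle-1[\langle w,x\rangle=0]$, and the second term is even in $\xi$. Hence $\mathbb E_{\xi,\zeta}[M\xi_i\zeta_i]=R_i(a,b)$.

Apply the factorization theorem to $M$ and test it on $\xi_if(a)$ and $\zeta_ig(b)$. After averaging $p,q$ over the signs, we get, for all $i,f,g$,
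$$\mathbb E[R_ifg]\le\frac8{MC}\,(\mathbb E\,p(a)f^2)^{1/2}(\mathbb E\,q(b)g^2)^{1/2}.$$
An element $\gamma\in G$ permutes the kernels $R_i$, so this also holds with $p\circ\gamma$ and $q\circ\gamma$. Averaging over $\gamma$ and using Cauchy–Schwarz, we may assume that $p,q$ are $G$-invariant.

The events $p\le2$ and $q\le2$ have probabilities $\theta,\theta'\ge1/2$. Let $\mu,\nu$ be the laws of $a,b$ conditioned on them. With respect to these laws, $\|R_i\|\le16/(MC\sqrt{\theta\theta'})\le32/MC$. ∎

Since $\sum_i\mathbb ER_i\ge1$, the claim recovers Forster's bound for these classes:
$$MC(\mathcal H)\le32n.\tag{3}$$

For constructions it is enough to control the simpler kernels
$$D_i(a,b)=\frac{a_ib_i}{\max_ja_jb_j}.$$

**Claim 5.** Let $a,b$ be independent and uniform in a finite $G$-invariant multiset in $[1,W]^n$. There is a $G$-symmetric neuron class whose weights and inputs are integers of absolute value at most $4nW$, and which satisfies
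$$MC(\mathcal H)\ge\frac1{17\max_i\|D_i\|}.$$

*Proof.* Take $w_i=\xi_iu_i\lceil a_i\rceil$ and $x_i=\zeta_iv_i\lceil b_i\rceil$, where $\xi,\zeta$ range over all sign vectors and $u,v$ range over $\{n+1,\dots,2n\}^n$. Define
$$Q_i(a,u;b,v)=\Pr_\epsilon\Big[\,\Big|\sum_{j\ne i}\epsilon_j|w_jx_j|\Big|\le|w_ix_i|\Big].$$

Expand $M$ in the products $\epsilon_i=\xi_i\zeta_i$:
$$M=\sum_{U\subseteq[n]}\widehat M_U(a,u;b,v)\prod_{i\in U}\xi_i\zeta_i.$$
The characters are orthonormal, so $\|M\|=\max_U\|\widehat M_U\|$. If $i\in U$, then $|\widehat M_U|$ is at most the probability that flipping $\epsilon_i$ changes the label, which is at most $Q_i$. Also, $|\widehat M_\emptyset|$ is the probability that $\langle w,x\rangle=0$, which is at most $Q_1$. Thus $\|M\|\le\max_i\|Q_i\|$.

Fix $a,b$, and let $j$ maximize $a_jb_j$. Suppose that $j\ne i$. As $u_j$ varies, the sum in $Q_i$ runs through an arithmetic progression with $n$ terms and step at least $na_jb_j$. The target interval has length $2|w_ix_i|\le32n^2a_ib_i$. Therefore, for every $v$,
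$$\mathbb E_uQ_i\le32D_i+1/n.$$
This is trivial when $j=i$. The same bound holds for $\mathbb E_vQ_i$ and every $u$. By Cauchy–Schwarz,
$$\mathbb E_{u,v}[Q_i\,|f(a,u)g(b,v)|]\le(32D_i+1/n)(\mathbb E_uf^2)^{1/2}(\mathbb E_vg^2)^{1/2}.$$
Hence $\|Q_i\|\le32\|D_i\|+1/n$. Since $\sum_iD_i\ge1$, we have $1/n\le\max_i\|D_i\|$. Now (1) gives the claim. ∎

## 4 Low Precision Limits Mixing

Fix a $G$-symmetric neuron class with $n\ge81$, and take $\mu,\nu$ from Claim 4. Put
$$L=\ln n,\qquad\ell=\ln\frac{32n}{MC(\mathcal H)}\ge0,$$
so that $\|R_i\|\le e^{\ell-L}$. Our goal is a lower bound on $\ell$.

We study how large the neuron's input sum can be made by correlating $a$ with $b$. For $r\in[0,\infty]$, define
$$\Phi(r)=\max\{\mathbb E_\pi\ln Z(a,b):\ \pi\text{ couples }\mu\text{ and }\nu,\ I_\pi(a;b)\le r\},$$
and let $\Delta(r)=\Phi(\infty)-\Phi(r)\ge0$. We show that adding $\ell$ to the budget $r$ has two effects. It raises $\Phi$ by at least $L/4$ while $r$ is small. If $G$ is transitive, it also roughly halves $\Delta$. These effects are incompatible when $\ell$ is too small.

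### 4.1 The Deciding Input

Given a coupling $\pi$, draw $(a,b)\sim\pi$, and then draw a *deciding input* $i$ with probability $c_iR_i/Z$. Let $P$ be the law of $(a,b,i)$. Note that $a_i,b_i>0$ almost surely. Define
$$J=\frac{I(a;i)+I(b;i)}2,\qquad\tau=\mathbb E_P\ln\frac Z{c_i}.$$
By Jensen's inequality and (2),
$$0\le\tau\le\ln\mathbb E_\pi\sum_iR_i\le L/2.\tag{4}$$

**Claim 6.** For every coupling, $J+\tau+(L-H(i))\le I(a;b)+\ell$. In particular, $J\le I(a;b)+\ell$.

*Proof.* For $P(i)>0$, let $f_i(a)=\sqrt{P(i\mid a)/P(i)}$ and $g_i(b)=\sqrt{P(i\mid b)/P(i)}$. These are unit vectors in $L^2(\mu)$ and $L^2(\nu)$. Discarding triples outside the support of $P$ gives
$$e^{\ell-L}\ge\sum_iP(i)\,\mathbb E_{\mu\times\nu}[R_if_ig_i]\ge\mathbb E_P\Big[P(i)\,\frac{\mu(a)\nu(b)}{\pi(a,b)}\,\frac Z{c_i}\,f_i(a)g_i(b)\Big].$$
Take logarithms and apply Jensen's inequality. The result is $\ell-L\ge-H(i)-I(a;b)+\tau+J$. ∎

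### 4.2 Improving a Coupling

We first redraw $a$ and $b$ independently given the deciding input. This preserves $\mathbb E\ln c_i$, but makes $i$ hard to guess from $a$ and $b$. That forces $Z$ to grow.

**Claim 7.** If $r+\ell\le L/8$, then $\Phi(r+\ell)\ge\Phi(r)+L/4$.

*Proof.* Let $P$ come from a coupling that attains $\Phi(r)$. Define $P'(a,b,i)=P(i)P(a\mid i)P(b\mid i)$, and use primes for quantities under $P'$. The laws of $(a,i)$ and $(b,i)$ are unchanged, so
$$\mathbb E'\ln c_i=\mathbb E\ln a_i+\mathbb E\ln b_i=\Phi(r)-\tau.$$
Conditional independence gives
$$I'(a;b)\le\min\{I(a;i),I(b;i)\}\le J\le r+\ell,\qquad H'(i\mid a,b)\ge H(i)-2J.$$

For fixed $a,b$, let $q_j=P'(j\mid a,b)$. Jensen's inequality gives $\ln\sum_jc_j^2\ge\sum_jq_j\ln(c_j^2/q_j)$. Combining this with Khintchine's inequality,
$$\begin{aligned}
\Phi(r+\ell)\ge\mathbb E'\ln Z&\ge\mathbb E'\ln c_i+\tfrac12H'(i\mid a,b)-\tfrac12\ln3\\
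&\ge\Phi(r)+\tfrac L2-\Big(J+\tau+\tfrac{L-H(i)}2\Big)-\tfrac12\ln3.
\end{aligned}$$
By Claim 6 the bracket is at most $r+\ell\le L/8$. Since $n\ge81$, also $\frac12\ln3\le L/8$. ∎

Next we exchange partners between a coupling with little mutual information and the best coupling. This requires their deciding inputs to have the same law, which is where transitivity is used.

**Claim 8.** Suppose that $G$ is transitive.

(a) For every $r\ge0$, we have $\Delta(r+\ell)-L\le\frac12(\Delta(r)-L)$.

(b) If $\mathcal H$ or $\mathcal X$ has range $n^K$, then $\Delta(2\ell)\le(K+\frac12)L$.

*Proof.* With the marginals fixed, mutual information is convex in the coupling. Also, $Z$ is unchanged when the same permutation is applied to $a$ and $b$. So, by averaging, $\Phi(r)$ and $\Phi(\infty)$ are attained by $G$-invariant couplings. For both of them the deciding input is uniform.

Draw $i$ uniformly. Given $i$, independently draw $(a,b)$ from the first coupling and $(a^*,b^*)$ from the second, each conditioned on having deciding input $i$. Let $J,\tau$ refer to the first coupling and $\tau^*$ to the second. Both $(a,b^*)$ and $(a^*,b)$ couple $\mu$ and $\nu$. By data processing,
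$$I(a;b^*)\le I(a;i),\qquad I(a^*;b)\le I(b;i).\tag{5}$$

(a) The equal mixture of the two new couplings has mutual information at most $J\le r+\ell$. Since $Z(a,b^*)\ge a_ib_i^*$ and $Z(a^*,b)\ge a_i^*b_i$,
$$2\Phi(r+\ell)\ge\mathbb E\ln(a_ib_i\,a_i^*b_i^*)=\Phi(r)-\tau+\Phi(\infty)-\tau^*.$$
By (4), $\tau+\tau^*\le L$. Rearranging gives (a).

(b) Take $r=0$, and suppose that $\mathcal X$ has range $n^K$; the other case is the same. By (5) and Claim 6, $I(a^*;b)\le2J\le2\ell$. Both $b_i$ and $b_i^*$ are nonzero, so $\ln b_i\ge\ln b_i^*-KL$. Therefore
$$\Phi(2\ell)\ge\mathbb E\ln(a_i^*b_i)\ge\Phi(\infty)-\tau^*-KL,$$
and (4) gives (b). ∎

### 4.3 The Upper Bounds

**Theorem 9.** Let $n\ge81$, $K\ge0$, and let $G$ be transitive. If a neuron class is $G$-symmetric and at least one of $\mathcal H,\mathcal X$ has range $n^K$, then
$$MC(\mathcal H)\le32\,n^{1-1/(8\log(K+1)+88)}.$$

*Proof.* Let $t=\lceil\log(K+1)\rceil$. Claim 8(b), followed by $t$ applications of Claim 8(a), gives
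$$\Delta((t+2)\ell)\le L+2^{-t}(K-\tfrac12)L<2L.$$
Suppose that $(t+10)\ell\le L/8$. Then eight applications of Claim 7, starting at $r=(t+2)\ell$, raise $\Phi$ by at least $2L$. This is a contradiction. Hence $\ell>L/(8(t+10))$. The theorem follows from $MC(\mathcal H)=32ne^{-\ell}$. ∎

Without transitivity, Claim 7 alone still gives a power saving for every fixed $K$.

**Theorem 10.** Let $n\ge81$ and $K\ge0$. If a neuron class is sign-symmetric and both $\mathcal H$ and $\mathcal X$ have range $n^K$, then
$$MC(\mathcal H)\le32\,n^{1-1/(64K+24)}.$$

*Proof.* We have $1\le Z\le n^{2K+1/2}$, so $\Delta(0)\le(8K+2)L/4$. Let $t=\lfloor8K\rfloor+3$. If $t\ell\le L/8$, then Claim 7 gives $\Delta(0)\ge tL/4$, a contradiction. Hence $\ell>L/(8t)$. ∎

## 5 What Can be Attained

### 5.1 A Matching Construction

We place the inputs on a torus. The magnitudes of each weight vector and each example form a Gaussian bump. The product of two bumps peaks at the midpoint of their centers, and either center alone says little about this midpoint.

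**Theorem 11.** For $n\ge81$ and $K\ge16$, there is a shift-symmetric neuron class whose weights and inputs are integers of absolute value at most $n^K$, and which satisfies
$$MC(\mathcal H)\ge\tfrac1{884}\,n^{1-12/\log K}.$$

*Proof.* Let $k=\lceil2\log n/\log K\rceil$ and $m=\lfloor n^{1/k}\rfloor\le\sqrt K$. If $k=1$, then $m=n$. If $k\ge2$, then $n^{1/k}>K^{(k-1)/(2k)}\ge2$. So $m\ge2$ in both cases, and $m^k\le n\le(2m)^k$.

Index the coordinates by $\mathbb Z_n$. Embed this group in $\mathbb R^k/\mathbb Z^k$ by
$$t\mapsto(t/n,\ mt/n,\ \dots,\ m^{k-1}t/n).$$
Let $\Lambda\subset\mathbb R^k$ be the lattice of all lifts of these points. Partition $\mathbb R^k$ into the half-open grid cubes of side $1/m$. Modulo $\mathbb Z^k$, the cube containing the image of $t$ is specified by the first $k$ base-$m$ digits of $t/n$. A half-open interval of length $m^{-k}$ contains between 1 and $2^k$ multiples of $1/n$. So every cube contains between 1 and $2^k$ points of $\Lambda$.

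Let $\tilde t$ be a shortest lift of $t$ in the Euclidean norm, and put $N(t)=|\tilde t|^2\le k/4$. For $\alpha\in\mathbb Z_n$, define
$$a_i^\alpha=\exp\big(km^2/4-m^2N(i-\alpha)\big).$$
This family is invariant under shifts. Since $k\le\log n$, its entries lie in $[1,W]$ with $W=e^{km^2/4}\le n^{0.37K}$. In particular $4nW\le n^K$.

Fix $\alpha,\beta$, and let $z=(\tilde\alpha+\tilde\beta)/2$. Choose $v\in\Lambda$ in the cube of $z$, and let $t\in\mathbb Z_n$ be the element that $v$ lifts. Then $|v-z|^2\le k/m^2$, and
$$\begin{aligned}
N(t-\alpha)+N(t-\beta)-N(\alpha)-N(\beta)&\le|v-\tilde\alpha|^2+|v-\tilde\beta|^2-|\tilde\alpha|^2-|\tilde\beta|^2\\
&=2|v-z|^2-2|z|^2.
\end{aligned}$$
Comparing coordinate 0 with coordinate $t$ gives
$$D_0(a^\alpha,a^\beta)\le\exp\big(2k-m^2|\tilde\alpha+\tilde\beta|^2/2\big).$$
As $\beta$ varies, the points $\tilde\alpha+\tilde\beta$ are distinct points of $\Lambda$. Summing cube by cube,
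$$\sum_\beta D_0(a^\alpha,a^\beta)\le e^{2k}\,2^k\Big(2\sum_{y=0}^\infty e^{-y^2/2}\Big)^k\le52^k.$$
Schur's test with $\phi=1$, together with shift invariance, gives $\|D_i\|\le52^k/n$ for all $i$. By Claim 5, $MC(\mathcal H)\ge n/(17\cdot52^k)$. Finally, $52^k\le52\,n^{12/\log K}$. ∎

We can now answer the question from the introduction.

**Corollary 12.** Consider shift-symmetric neuron classes with $n$ integer weights of absolute value at most $2^B$, where $B\ge1$ and $nB\le s$. The inputs may be arbitrary real vectors. As $s\to\infty$, the largest mixing complexity of such a class is
$$s\cdot2^{-\Theta(\sqrt{\log s})}.$$

*Proof.* If $n<81$ or $B\ge2^{\sqrt{\log s}}$, the upper bound follows from (3). Otherwise Theorem 9 applies with $K=B/\log n\le2^{\sqrt{\log s}}$, and gives $MC(\mathcal H)\le32\,s^{1-1/(8\sqrt{\log s}+96)}$.

For the lower bound, use Theorem 11 with $K=2^{\sqrt{\log s}}$, $B=\lceil K\log s\rceil$ and $n=\lfloor s/B\rfloor$. ∎

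### 5.2 Ternary Inputs

By Theorem 9, a shift-symmetric neuron with inputs in $\{-1,0,1\}$ has mixing complexity at most $32n^{87/88}$, whatever its weights. This fails without the shifts. So Theorem 10 must bound the precision on both sides.

**Claim 13.** For large $n$, there is a sign-symmetric neuron class with $\mathcal X\subset\{-1,0,1\}^n$ and $MC(\mathcal H)\ge n\cdot2^{-O(\sqrt{\log n})}$.

*Proof.* Let $k=\lceil\sqrt{\log n}\rceil$, and let $m$ be the largest power of 2 with $5k2^km^{k+2}\le n$. Then $m\le2^k$, and maximality gives $m^k\ge n2^{-O(k)}$.

Use the coordinates $(z,y)$ with $z\in[2m]^k$ and $y\in\{0,\dots,4km^2\}$. There are at most $n$ of them, and we set the remaining coordinates to zero. For $\alpha,\beta\in[m]^k$, take the magnitudes
$$a^\alpha_{z,y}=n^{8km^2-y-|z-2\alpha|^2},\qquad b^\beta_{z,y}=1\big[y=|z-2\beta|^2\big],$$
with all sign vectors $\xi,\zeta$.

For each $z$ there is one nonzero product, and it is proportional to $n^{-2|z-\alpha-\beta|^2}$. The product at $z=\alpha+\beta$ exceeds the sum of the others. Hence $M=\xi_i\zeta_i$, where
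$$i=i(\alpha,\beta)=(\alpha+\beta,\,|\alpha-\beta|^2).$$
For fixed $i$, the pairs $(\alpha,\beta)$ with $i(\alpha,\beta)=i$ form a matching, whose indicator has norm at most $m^{-k}$. The character expansion in Claim 5 gives $\|M\|\le m^{-k}$. Now apply (1). ∎

## 6 Neurons Symmetric under All Permutations

In this section $G$ is the full permutation group $S_n$. This covers, for example, a neuron whose weights range independently over a fixed symmetric set. The constructions above coordinate the magnitudes of different inputs. Full symmetry destroys most of this coordination, and exactly a logarithmic gain over $\sqrt n$ survives.

**Theorem 14.** The supremum of the mixing complexity over $S_n$-symmetric neuron classes on $n$ inputs is $\Theta(\sqrt n\log n)$.

*Proof of the upper bound.* Draw $a\sim\mu$ and $b\sim\nu$ independently, with $\mu,\nu$ from Claim 4. Let $\rho_i$ be the rank of $a_i$ in decreasing order, and let $\sigma_i$ be the rank of $b_i$. Break ties at random. Given the sorted vectors $a^\downarrow,b^\downarrow$, the rankings $\rho,\sigma$ are independent uniform permutations.

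Order the cells $(u,v)\in[n]^2$ by decreasing $a^\downarrow_ub^\downarrow_v$. Break ties by increasing $u+v$, and then by $u$. The cell $(u,v)$ has position at least $uv$. Call the $n$ cells $(\rho_i,\sigma_i)$ *occupied*, and list the coordinates as $i_1,\dots,i_n$ in the order of their cells.

A given cell is occupied with probability $1/n$, and two given cells with probability at most $1/(n(n-1))$. So, for $16t\le n$, the number of occupied cells among the first $16tn$ has mean $16t$ and variance at most $48t$. By Chebyshev's inequality, it is less than $t$ with probability at most $48/(225t)$. Sum this over $t=1,2,4,\dots$. With probability at least $1/2$, the cell of $i_t$ has position at most $16tn$ for every power of two $t\le n$; when $16t>n$ this is automatic. On this event,
$$\rho_{i_t}\sigma_{i_t}\le32tn\quad\text{for all }t\in[n].$$

The influences $R_{i_t}$ are nonincreasing and their squares sum to at most 1. Hence $R_{i_t}\le t^{-1/2}$. On the same event, (2) gives
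$$\sum_i\frac{R_i}{\sqrt{\rho_i\sigma_i}}\ge\frac1{\sqrt{32n}}\sum_t\frac{R_{i_t}}{\sqrt t}\ge\frac1{\sqrt{32n}}\sum_tR_{i_t}^2\ge\frac1{3\sqrt{32n}}.$$
Test $R_i$ on $\mathbb E[\rho_i^{-1/2}\mid a]$ and $\mathbb E[\sigma_i^{-1/2}\mid b]$. Each has squared norm at most $(1+\ln n)/n$. Summing over $i$ yields
$$\frac1{6\sqrt{32n}}\le\frac{32(1+\ln n)}{MC(\mathcal H)}.$$

*Proof of the lower bound.* Let $k=\lfloor\frac12\log n\rfloor$. For $\alpha\in[k]$ and a permutation $\rho$ of $[n]$, take the magnitudes $a_i=\exp(2^kn-2^\alpha\rho_i)$. Let $b$ correspond in the same way to $(\beta,\sigma)$. Put
$$q=\sqrt{n2^{\beta-\alpha}},\qquad q'=n/q,\qquad y_i=\rho_i/q+\sigma_i/q'.$$
Then $q,q'\ge1$, and $a_ib_i$ is proportional to $\exp(-\sqrt{n2^{\alpha+\beta}}\,y_i)$. Hence $D_1\le\exp(\min_jy_j-y_1)$.

Fix $\alpha,\beta,\rho,\sigma_1$, and write $y=y_1$. We claim that, averaging over the rest of $\sigma$,
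$$\mathbb ED_1\le2e^{-y/36}.\tag{6}$$
This is trivial for $y<8$. For $y\ge8$, let
$$U=\{j\ne1:\rho_j\le yq/4\},\qquad V=\{v\in[n]\setminus\{\sigma_1\}:v\le yq'/4\}.$$
Since $\lfloor x\rfloor-1\ge x/3$ for $x\ge2$,
$$\frac{|U||V|}n\ge\frac19\min\{q',y/4\}\min\{q,y/4\}\ge\frac y{36}.$$
The last step uses $y\le q+q'$, which makes one of the two minima equal to $y/4$. The probability that $\sigma$ maps no element of $U$ into $V$ is at most $e^{-|U||V|/n}$. Otherwise $\min_jy_j\le y/2$, and so $D_1\le e^{-y/2}$. This proves (6).

Summing (6) over $\beta$ and $\sigma_1$, we obtain
$$\begin{aligned}
\mathbb E_b[D_1\sigma_1^{-1/2}]&\le\frac2{kn}\sum_\beta e^{-\rho_1/(36q)}\sum_{v\ge1}\frac{e^{-v/(36q')}}{\sqrt v}\\
&\le\frac{O(1)}{k\sqrt n}\,\rho_1^{-1/2}\sum_\beta\sqrt{\rho_1/q}\;e^{-\rho_1/(36q)}.
\end{aligned}$$
The last sum is $O(1)$, because $q$ runs through a geometric progression of ratio $\sqrt2$. Schur's test with $\phi(a)=\rho_1^{-1/2}$ gives $\|D_1\|=O(1/(k\sqrt n))$. The same holds for every $D_i$, and Claim 5 completes the proof. ∎

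## 7 Conclusions and Open Problems

For a single neuron, the effect of symmetry on mixing complexity depends on the group and on the memory. Sign changes and all permutations keep it within a logarithmic factor of $\sqrt n$. Sign changes and shifts allow it to approach $n$, at a rate set by the number of bits per weight.

Our upper bounds all use sign symmetry. We do not know whether every neuron with weights and inputs of $O(\log n)$ bits has mixing complexity $n^{1-\Omega(1)}$. With sign symmetry alone and range $n^K$ on both sides, the saving in the exponent lies between $\Omega(1/K)$ and $O(1/\log K)$ for fixed large $K$, and we have not closed this gap. It is also natural to ask for the analogue of Corollary 12 for networks with hidden layers.
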